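\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Iinj}{I^{\mathrm{inj}}}

\begin{document}
\title{Minimax Optimal Decentralized Voltage Control of Low-Impedance Multi-Terminal HVDC Grids under Time-Varying Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The converters of a multi-terminal HVDC grid must keep the voltages within limits, and should share the regulation current in proportion to their ratings. We determine how well this can be done without communication, in a linear grid model with quadratic costs. The voltage limits are $\pm\Delta$. The loads may vary arbitrarily, provided that a clairvoyant central scheduler could serve them within $\pm\delta$, where $\delta<\Delta/2$. Let $N=\lceil\Delta/\delta\rceil-2$. On every resistive grid, a droop curve with $N$ steps respects the limits at all times, and its cost exceeds that of the scheduler by at most $1/N^2$ times the cost of full output. If the line impedances are low and $\Delta/\delta$ is not an integer, such a curve has exactly the least worst-case sharing error among all deterministic decentralized controllers, whatever their dynamics. It also has exactly the least regret if the ratings can be split into two equal halves. For delayed communication we locate the delay at which exact sharing becomes impossible, and show that the benefit of communication vanishes as the delay grows. On resistive grids with capacitances proportional to the ratings, even instantaneous communication and randomization improve on the regret by at most a factor $8(1+3/N)^2$.
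\end{abstract}

\section{Introduction}
A multi-terminal high-voltage direct current (MTDC) grid stores little energy. An imbalance between injected and extracted currents quickly moves the terminal voltages, so the converters usually regulate them from local measurements. Two things are asked of this regulation. The voltages must remain in an operating range, and the regulation current should be divided among the converters at least cost.

Andreasson and Li \cite{AL} studied these requirements for constant loads. They showed that linear droop control shares the current optimally as the line resistances tend to zero, but may violate the voltage range. They proposed a PI controller with deadband, which restores the range asymptotically and retains the sharing property for small loads and resistances. They closed by asking how a decentralized controller can combine the two requirements, with the voltage range as a hard constraint and a cost on imperfect sharing.

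Most related work concerns steady states. Distributed controllers achieve sharing by communication \cite{ZD}, and recent designs also contain the voltages \cite{SSB}. Communication links can be replaced by signals injected into the grid \cite{PMB,ASPS}. Impossibility results for classes of local controllers in AC feeders are given in \cite{QLD,BCCZ}, and \cite{WHBBD} bounds the steady-state suboptimality of a particular decentralized controller. For time-varying disturbances, comparison with a clairvoyant controller is well developed in centralized linear-quadratic control \cite{GH}, and there are performance bounds for queues and for communicating storage devices \cite{Neely,QCYR}. To our knowledge, the best performance attainable by an arbitrary decentralized controller under hard voltage limits has not been determined. A lower bound has to account for memory, nonlinearity and signalling through the grid.

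In this paper we answer the question of \cite{AL} in the worst case over time-varying loads. We first show that a memoryless staircase droop curve enforces the limits at all times, and we bound its excess cost over a clairvoyant schedule that uses a narrower voltage range. Our main result is a lower bound for all deterministic controllers with local or delayed information. Without communication, and on low-impedance grids, it equals the sharing cost of the staircase. For evenly divisible ratings it also equals the regret. Finally, for capacitances proportional to the ratings, we prove a regret bound of the same order for randomized centralized controllers.

Several ingredients are borrowed. Staircase curves are used in voltage margin control \cite{NI} and DC-bus signaling \cite{SDR}; what is new here is their optimality. Giving the benchmark fewer resources goes back to \cite{ST}. Our upper bound combines the Laplacian inequality used in \cite{AL} with a potential argument in the style of \cite{Neely}. Chains of indistinguishable scenarios are a tool from distributed computing \cite{FLM}. Inverse-square laws between cost and buffer size are known for stochastic queues \cite{BG}.

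Section~\ref{sec:model} states the problem and Section~\ref{sec:stair} analyzes the staircase. Section~\ref{sec:lower} treats general decentralized and delayed controllers, and Section~\ref{sec:central} treats centralized ones. Section~\ref{sec:ex} gives an example and Section~\ref{sec:disc} concludes.

\section{Model and problem setup}
\label{sec:model}

\subsection{Notation}
The grid is a connected graph with vertex set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and incidence matrix $\mathcal B$. We write $[y]^+=\max(y,0)$ and $\dz_a(y)=[y-a]^+-[-a-y]^+$. The projection of $y$ onto $[-1,1]$ is $\sat(y)$, and $1_n$ is the vector of ones.

\subsection{Model}
Let $V$ be the deviations of the terminal voltages from the nominal voltage, and let $I$ be the line currents. The grid starts at rest and obeys
\begin{equation}
\label{eq:grid}
\begin{aligned}
C\dot V&=-\mathcal BI+\Iinj+u,\\
\Lambda\dot I&=-RI+\mathcal B^TV.
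\end{aligned}
\end{equation}
The diagonal matrices $C\succ0$, $R\succ0$ and $\Lambda\succeq0$ contain the capacitances, resistances and inductances. The grid is \emph{resistive} if $\Lambda=0$, which is the model of \cite{AL}. The load $\Iinj$ is a locally bounded measurable function of time.

The controlled currents have ratings $|u_i|\le m_i$, with $m_i>0$. Put
\[
M=\sum_i m_i,\qquad c=\frac1M\sum_iC_i,\qquad x_i=\frac{u_i}{m_i}.
\]
We write $\bar x=\sum_iu_i/M$. For a voltage vector, a bar denotes the capacitance-weighted mean, $\bar V=\sum_iC_iV_i/\sum_iC_i$. Summing \eqref{eq:grid} over the terminals gives
\begin{equation}
\label{eq:mean}
c\dot{\bar V}=\bar x+1_n^T\Iinj/M.
\end{equation}

Let $\kappa$ be the supremum of $|V_i(t)-\bar V(t)|$ over all $i$, $t$ and all inputs with $|\Iinj_j+u_j|\le2m_j$ for every $j$. It is finite, since all modes of \eqref{eq:grid} other than $\bar V$ are exponentially stable. It measures the voltage drops that regulation currents alone can cause, and \emph{low impedance} will mean that $\kappa$ is small. In a resistive grid, multiplying the resistances by $\gamma$ multiplies $\kappa$ by $\gamma$, as one sees by rescaling time.

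Suppose that $u$ and $u^*$ respect the ratings and produce the voltages $V$ and $V^*$ under the same load. By linearity, $e=V-V^*$ satisfies
\begin{equation}
\label{eq:err}
c\dot{\bar e}=\bar x-\bar x^*,\qquad |e_i-\bar e|\le\kappa.
\end{equation}

Fix $\delta,\Delta>0$. A \emph{schedule} for a load is an input $u^*$ within the ratings for which $|V_i^*(t)|\le\delta$ for all $i$ and $t$. It may be computed centrally, with knowledge of the whole future load. A load is \emph{admissible} if it has a schedule.

Until Section~\ref{sec:central}, a \emph{controller} is any deterministic causal map from locally Lipschitz voltage histories to measurable currents within the ratings, such that the closed loop has a unique solution for every load. It is \emph{decentralized} if $u_i$ depends only on the history of $V_i$. It may depend on time and on all grid parameters, and different terminals may use different laws.

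\begin{objective}
\label{obj:range}
For every admissible load, $|V_i(t)|\le\Delta$ for all $i\in\mathcal V$ and $t\ge0$.
\end{objective}

We use the quadratic cost of \cite{AL} with weights $1/m_i$. It decomposes as
\begin{equation}
\label{eq:cost}
\begin{aligned}
J(u)&=\sum_i\frac{u_i^2}{2m_i}=\frac M2\bar x^2+S(u),\\
S(u)&=\frac12\sum_im_i(x_i-\bar x)^2.
\end{aligned}
\end{equation}
Thus $S$ is the cost of not sharing the total current in proportion to the ratings. Full output costs $M/2$.

\begin{objective}
\label{obj:cost}
Minimize the \emph{sharing cost} $s$ and the \emph{regret} $r$,
\begin{align*}
s&=\sup\,\limsup_{T\to\infty}\frac1T\int_0^TS(u)\,dt,\\
r&=\sup\,\limsup_{T\to\infty}\frac1T\int_0^T\big(J(u)-J(u^*)\big)dt,
\end{align*}
where the suprema are over all admissible loads and their schedules.
\end{objective}

We need two more constants. The time in which full output moves $\bar V$ by $\Delta$ is
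\[
\tau=c\Delta .
\]
The number $\mu^*$ is the largest value of $\theta_0\theta_1$ over partitions of $\mathcal V$ into two sets with total ratings $\theta_0M$ and $\theta_1M$. It equals $1/4$ if the ratings can be split into equal halves. A greedy partition shows that $1-(\max_im_i/M)^2\le4\mu^*\le1$ in general.

\begin{lemma}
\label{lem:needed}
No controller satisfies Objective~\ref{obj:range} if either
\begin{enumerate}
\item[(a)] $\Delta<2\delta$, or
\item[(b)] the grid consists of one line and two terminals, each with capacitance $C_1$ and rating $m$, where $Rm\le2\delta$ and $\Lambda m^2>8C_1\Delta^2$.
\end{enumerate}
\end{lemma}

\begin{remark}
Part (a) is the reason for giving the schedule a narrower range than the controller. Part (b) shows that any guarantee for inductive lines must restrict the line parameters.
\end{remark}

\begin{proof}
Let the load be zero until a large time $t_0$.

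(a) We may assume $\bar V(t_0)\ge0$, reversing all signs below otherwise. The schedule slowly lowers all voltages to $-\delta$ before $t_0$ and is zero afterwards. The load $\Iinj_i=2\delta C_i/\sigma$ on $[t_0,t_0+\sigma]$, followed by zero load, brings $V^*$ to $\delta1_n$ and is admissible. By \eqref{eq:mean}, $\bar V(t_0+\sigma)\ge2\delta-\sigma/c$, which exceeds $\Delta$ for small $\sigma$.

(b) We may assume $I(t_0)\le0$, with the line directed from terminal 1 to terminal 2. Take $0<m'<m$ with $\Lambda m'^2>8C_1\Delta^2$. Before $t_0$ the schedule raises the line current slowly and smoothly to $m'$, with $V_1^*=-V_2^*$. After $t_0$ the load is $(m+m')[1,-1]^T$, and $u^*=m[-1,1]^T$ holds the scheduled state constant. If Objective~\ref{obj:range} held, then $I(t)\le2\Delta(t-t_0)/\Lambda$ and $C_1\dot V_1\ge m'-I$. So $V_1$ would rise by at least $\Lambda m'^2/(4C_1\Delta)>2\Delta$, a contradiction.
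\end{proof}

\section{Decentralized staircase droop control}
\label{sec:stair}
Choose an integer $N\ge1$ and a number $d>0$ with $(N+1)d<\Delta$. Put
\[
w=\frac{\Delta-(N+1)d}{2N-1},\qquad a_k=(2k-N-1)(d+2w).
\]
The staircase controller is
\begin{equation}
\label{eq:stair}
u_i=-m_i\,g(V_i),\quad g(v)=\frac1N\sum_{k=1}^N\sat\Big(\frac{v-a_k}{w}\Big).
\end{equation}
The curve $g$ is Lipschitz and rises from $-1$ to $1$ in $N$ equal steps. It is saturated for $|v|\ge a_N+w=\Delta-2d$.

\begin{theorem}
\label{th:upper}
Suppose that (a) the grid is resistive and $d\ge\delta$, or (b) $d\ge\delta+\kappa$. Then \eqref{eq:stair} satisfies Objective~\ref{obj:range}. For every admissible load, every schedule and every $T\ge0$,
\begin{equation}
\label{eq:upper}
\int_0^TJ(u)\,dt\le\int_0^TJ(u^*)\,dt+\frac{MT}{2N^2}.
\end{equation}
In case (b), also $S(u(t))\le2\mu^*M/N^2$ for all $t$.
\end{theorem}

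\begin{remark}
On a resistive grid with $\Delta>2\delta$, one can take $d=\delta$ and $N=\lceil\Delta/\delta\rceil-2$. Neither the controller nor the bound then depends on the topology, the resistances or the capacitances.
\end{remark}

\begin{proof}
Let $e=V-V^*$. Put $\varepsilon_i=e_i$ in case (a) and $\varepsilon_i=\bar e$ in case (b). In both cases $\varepsilon_i(0)=0$ and $|V_i-\varepsilon_i|\le d$.

Let $\varphi$ be continuous, odd and nondecreasing, and let $\Phi(y)=\int_0^y\varphi\ge0$. In case (a),
\begin{multline*}
\frac{d}{dt}\sum_iC_i\Phi(\varepsilon_i)=\sum_i\varphi(\varepsilon_i)(u_i-u_i^*)\\
-\sum_{\text{lines }ij}\frac{(\varphi(e_i)-\varphi(e_j))(e_i-e_j)}{R_{ij}},
\end{multline*}
and the last sum is nonnegative. In case (b) the identity holds without that sum, by \eqref{eq:err}. Hence in both cases
\begin{equation}
\label{eq:pot}
0\le\sum_iC_i\Phi(\varepsilon_i(T))\le\int_0^T\sum_i\varphi(\varepsilon_i)(u_i-u_i^*)\,dt.
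\end{equation}

First take $\varphi=\dz_{\Delta-d}$. If $\varepsilon_i>\Delta-d$, then $V_i>\Delta-2d$, so $u_i=-m_i\le u_i^*$. The case $\varepsilon_i<d-\Delta$ is symmetric. The integrand in \eqref{eq:pot} is therefore nonpositive, which forces $|\varepsilon_i|\le\Delta-d$. Thus $|V_i|\le\Delta$.

Next take $\varphi=\psi$, where
\[
\psi(y)=\frac1N\sum_{k=1}^N\sat\Big(\frac{\dz_{d+w}(y-a_k)}{w}\Big).
\]
We claim that
\begin{equation}
\label{eq:close}
|g(v)-\psi(y)|\le1/N\quad\text{if }|v-y|\le d.
\end{equation}
The $a_k$ are $2(d+2w)$ apart, so at most one index has $|y-a_k|<d+2w$. For every other index, the $k$th terms of the two sums both equal $\sgn(y-a_k)$. For the exceptional index, the term of $\psi$ is either zero or has the sign of the term of $g$, so the two differ by at most one. This proves \eqref{eq:close}.

Write $\psi_i=\psi(\varepsilon_i)$. Since $x_i=-g(V_i)$, we have $|x_i+\psi_i|\le1/N$, and
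\begin{multline*}
\tfrac12x_i^2-\tfrac12(x_i^*)^2+\psi_i(x_i-x_i^*)\\
=\tfrac12(x_i+\psi_i)^2-\tfrac12(x_i^*+\psi_i)^2\le\frac1{2N^2}.
\end{multline*}
Multiplying by $m_i$, summing, integrating and using \eqref{eq:pot} gives \eqref{eq:upper}.

In case (b) the $\psi_i$ are equal, so all $x_i$ lie in one interval of length $2/N$. The convex function $S$ is largest when every $x_i$ is at an endpoint. Its value is then $\frac M2\theta_0\theta_1(2/N)^2$, where $\theta_0M$ and $\theta_1M$ are the total ratings at the two endpoints.
\end{proof}

\begin{remark}
\label{rem:linear}
The same proof applies to the saturated linear droop $g(v)=\sat(v/(\Delta-2d))$, with $\psi=g$. It gives Theorem~\ref{th:upper} with $1/N$ replaced by $d/(\Delta-2d)$.
\end{remark}

\section{Decentralized dynamical control and delayed communication}
\label{sec:lower}
We now ask whether integrators, adaptation or injected signals can improve on the staircase. We allow much more information than a decentralized controller has.

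\begin{assumption}
\label{ass:info}
There are a delay $T_d\in(0,\infty]$, a partition of $\mathcal V$ into areas $\mathcal V_0,\mathcal V_1$, and nonempty sets $\mathcal A_j\subseteq\mathcal V_j$ with the following property. For $i\in\mathcal A_j$, the current $u_i(t)$ depends only on the voltages in $\mathcal V_j$ up to time $t$ and on the other voltages up to time $t-T_d$.
\end{assumption}

Terminals in $\mathcal A_j$ may thus know all line currents inside their area without delay. Terminals outside $\mathcal A_0\cup\mathcal A_1$ may know all voltages. A decentralized controller satisfies the assumption for every partition, with $\mathcal A_j=\mathcal V_j$ and $T_d=\infty$. Let $\theta_jM$ be the total rating of $\mathcal A_j$, and put
\[
\theta=\min(\theta_0,\theta_1),\qquad\mu=\frac{\theta_0\theta_1}{\theta_0+\theta_1}.
\]

\begin{theorem}
\label{th:lower}
Let $N\ge1$ be an integer with $\Delta<(N+2)(\delta-\kappa)$. Consider a controller that satisfies Assumption~\ref{ass:info}, and for which
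\begin{equation}
\label{eq:weak}
\liminf_{t\to\infty}|V_i(t)|\le\Delta,\quad i\in\mathcal V,
\end{equation}
under every admissible load. Then
\begin{align}
s&\ge s_0:=\frac{2\mu M}{N^2}\Big(\Big[1-\frac{\tau}{\theta T_d}\Big]^+\Big)^2,\label{eq:s}\\
r&\ge s_0-\frac{2M\tau}{T_d}.\label{eq:r}
\end{align}
If $\mathcal A_j=\mathcal V_j$ for $j=0,1$, then also
\begin{equation}
\label{eq:s2}
s\ge\frac{2\mu M}{(N+2)^2}\Big(\Big[1-\frac{\tau}{T_d}\Big]^+\Big)^2.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:weak} is weaker than Objective~\ref{obj:range}. The bounds therefore also cover controllers that only restore the voltage range asymptotically.
\end{remark}

\begin{proof}
Any locally Lipschitz $V$ with $V(0)=0$ is the closed-loop voltage for some load. Indeed, $V$ determines $u$ and $I$, and we may set $\Iinj=C\dot V+\mathcal BI-u$. We will prescribe $V$ and check that this load is admissible.

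Choose $\delta'$ with $\Delta/(N+2)<\delta'<\delta-\kappa$. Divide time into rounds of finite length $T\le T_d$. Divide each round into $Q$ blocks of length $\sigma=T/Q$, with $Q$ so large that
\begin{equation}
\label{eq:sigma}
\sigma/c\le\min\{\delta-\kappa-\delta',\ (N+2)\delta'-\Delta\}.
\end{equation}

\emph{Step 1: a test for admissibility.}
Let $X^-(t)$ be the average of $\bar x$ over the block preceding the one that contains $t$, with $X^-=0$ in the very first block. Call a locally Lipschitz scalar function $z$ with $z(0)=0$ a \emph{center} for $V$ if
\begin{equation}
\label{eq:center}
|V_i-z|\le\delta'\ \ (i\in\mathcal V),\qquad|X^--c\dot z|\le1.
\end{equation}
Given a center, put $u_i^*=m_i(X^--c\dot z)$. This input respects the ratings, and \eqref{eq:err} gives
\[
c\,(\bar e(t)-z(t))=\int_0^t(\bar x-X^-)\,dt'.
\]
If $t$ lies a time $\sigma'$ into its block, the integral telescopes to $(\sigma-\sigma')X^-(t)+\int_{t-\sigma'}^t\bar x\,dt'$. Its modulus is at most $\sigma$. Hence
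\[
|V_i^*|\le|V_i-z|+|z-\bar e|+|\bar e-e_i|\le\delta'+\frac\sigma c+\kappa\le\delta,
\]
so $u^*$ is a schedule.

Suppose that $V$ has a center on $[0,t]$. Holding $V$ and $z$ constant after $t$ preserves \eqref{eq:center}, because $|X^-|\le1$. The resulting load is admissible, and \eqref{eq:weak} implies
\begin{equation}
\label{eq:safe}
|V_i(t)|\le\Delta,\quad i\in\mathcal V.
\end{equation}

\emph{Step 2: a chain of scenarios.}
Suppose that $V$ and a center $z$ have been constructed up to the start $t_0$ of a round, with all terminals of each area at a common voltage. Let $t_q=t_0+q\sigma$, and call $[t_{q-1},t_q]$ block $q$.

We construct signals $v_0,\dots,v_{N+2}$ on this round, where $v_k$ is assigned to area $k\bmod2$. They define $N+2$ continuations of $V$, called scenarios $0,\dots,N+1$. In scenario $k$, the two areas have the voltages $v_k$ and $v_{k+1}$. Let $X_{k,q}$ be the average of $\bar x$ over block $q$ in scenario $k$, and put
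\[
\alpha_q=1+\min_kX_{k,q},\qquad\beta_q=1-\max_kX_{k,q}.
\]
These numbers are nonnegative and their sum is at most $2$.

Define continuous functions $\ell\le h$ by $\ell=h=z(t_0)$ on block~1, and
\[
c\dot h=\alpha_q,\qquad c\dot\ell=-\beta_q\qquad\text{on block }q+1.
\]
Let $z_k=\ell+k(h-\ell)/(N+1)$ for $0\le k\le N+1$. From time $t_1$ on, set
\begin{gather*}
v_0=\ell-\delta',\qquad v_{N+2}=h+\delta',\\
v_k=\tfrac12(z_{k-1}+z_k),\quad1\le k\le N+1.
\end{gather*}
On block 1, let $v_k$ move linearly from the voltage of its area at $t_0$ to $v_k(t_1)$. By causality, this defines all scenarios one block at a time.

We claim that $z_k$ continues $z$ as a center in scenario $k$. On block 1, $\dot z_k=0$. On block $q+1$,
\[
X_{k,q}-1\le-\beta_q\le c\dot z_k\le\alpha_q\le X_{k,q}+1.
\]
So the second condition in \eqref{eq:center} holds. The first holds on block 1 by convexity, and it holds afterwards as long as $h-\ell\le2(N+1)\delta'$.

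Suppose that the claim holds up to $t_q$, $q\ge1$. Applying \eqref{eq:safe} to scenarios $0$ and $N+1$ gives
\begin{equation}
\label{eq:width}
h(t_q)-\ell(t_q)\le2(\Delta-\delta').
\end{equation}
In the next block $h-\ell$ grows by at most $2\sigma/c$, so by \eqref{eq:sigma} it does not exceed $2(N+1)\delta'$. The claim follows by induction. For $q=Q$, \eqref{eq:width} yields
\begin{equation}
\label{eq:budget}
\sigma\sum_{q=1}^{Q-1}(\alpha_q+\beta_q)\le2\tau.
\end{equation}

\emph{Step 3: some scenario shares badly.}
Since $T\le T_d$, the terminals of $\mathcal A_{k\bmod2}$ produce the same currents in all scenarios in which their area has the voltage $v_k$. Let $y_k(t)$ be their total current divided by their total rating, and let $Y_{k,q}$ be its average over block $q$. In scenario $k$, Jensen's inequality on $\mathcal A_0$ and $\mathcal A_1$, followed by minimization over $\bar x$, gives
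\begin{equation}
\label{eq:Slow}
S(u)\ge\tfrac12\mu M(y_{k+1}-y_k)^2.
\end{equation}

Fix a block $q$. Some scenario $k$ has $X_{k,q}=-1+\alpha_q$. All $x_i$ are at least $-1$, and each $\mathcal A_j$ holds at least the fraction $\theta$ of the total rating. Hence both $Y_{k,q}$ and $Y_{k+1,q}$ are at most $-1+\alpha_q/\theta$. Likewise, for some $k'$, both $Y_{k',q}$ and $Y_{k'+1,q}$ are at least $1-\beta_q/\theta$. Each of the pairs $\{k,k+1\}$ and $\{k',k'+1\}$ meets $\{1,\dots,N+1\}$. Therefore
\[
\sum_{k=1}^N|Y_{k+1,q}-Y_{k,q}|\ge2-\frac{\alpha_q+\beta_q}{\theta}.
\]
Multiply by $\sigma$, sum over $q<Q$ and use \eqref{eq:budget}. Some $k\in\{1,\dots,N\}$ then satisfies
\[
\int_{t_0}^{t_Q}|y_{k+1}-y_k|\,dt\ge\frac2N\Big(T-\sigma-\frac\tau\theta\Big).
\]
Continue $V$ and $z$ by this scenario. By \eqref{eq:Slow} and the Cauchy--Schwarz inequality, the average of $S(u)$ over the round is at least
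\begin{equation}
\label{eq:round}
\frac{2\mu M}{N^2}\Big(\Big[1-\frac\sigma T-\frac\tau{\theta T}\Big]^+\Big)^2.
\end{equation}
Repeating the construction in every round gives one admissible load for which \eqref{eq:round} holds in all rounds. Now let $\sigma\to0$ and $T\to T_d$. Since $s$ is a supremum over loads, \eqref{eq:s} follows.

\emph{Step 4: the remaining bounds.}
For the schedule of Step 1, $J(u^*)=\frac M2(X^--c\dot z)^2$. Both $X^-$ and $X^--c\dot z$ lie in $[-1,1]$, so
\[
J(u^*)\le\tfrac M2(X^-)^2+Mc|\dot z|.
\]
By \eqref{eq:budget}, the integral of $c|\dot z|$ over a round is at most $2\tau$. By Jensen's inequality, $\int_0^t(X^-)^2\le\int_0^t\bar x^2$ at the end $t$ of every round. In view of \eqref{eq:cost}, the average regret up to such a time is at least \eqref{eq:round} minus $2M\tau/T$. This proves \eqref{eq:r}.

Finally, let $\mathcal A_j=\mathcal V_j$. Then $X_{k,q}$ lies between $Y_{k,q}$ and $Y_{k+1,q}$, so
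\[
\sum_{k=0}^{N+1}|Y_{k+1,q}-Y_{k,q}|\ge2-\alpha_q-\beta_q.
\]
Selecting among all $N+2$ scenarios in Step 3 gives \eqref{eq:s2}.
\end{proof}

On low-impedance grids the upper and lower bounds coincide.

\begin{corollary}
\label{cor:exact}
Suppose that an integer $N\ge1$ satisfies
\begin{equation}
\label{eq:stiff}
(N+1)(\delta+\kappa)<\Delta<(N+2)(\delta-\kappa).
\end{equation}
Over all deterministic decentralized controllers that satisfy Objective~\ref{obj:range},
\[
\min s=\frac{2\mu^*M}{N^2},\qquad\frac{2\mu^*M}{N^2}\le\inf r\le\frac M{2N^2}.
\]
The staircase \eqref{eq:stair} with $d=\delta+\kappa$ minimizes $s$. If the ratings can be split into equal halves, it also minimizes $r$, and both minima equal $M/(2N^2)$.
\end{corollary}

\begin{remark}
Let $\Delta/\delta>2$ not be an integer. Then \eqref{eq:stiff} holds with $N=\lceil\Delta/\delta\rceil-2$ for all sufficiently small $\kappa$. This covers every resistive grid once its resistances are scaled down far enough, which is the regime studied in \cite{AL}.
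\end{remark}

\begin{proof}
Apply Theorem~\ref{th:upper}(b), and Theorem~\ref{th:lower} with $T_d=\infty$ and a partition attaining $\mu^*$.
\end{proof}

If every terminal also receives all remote voltages with delay $T_d$, then \eqref{eq:s} and \eqref{eq:r} still apply. Under \eqref{eq:stiff}, such communication reduces the optimal sharing cost by only $O(M\tau/T_d)$. Fast communication, in contrast, removes that cost altogether.

\begin{lemma}
\label{lem:fast}
If $T_d<c(\Delta-2\delta-\kappa)$, there is a controller that uses only voltages delayed by $T_d$, satisfies Objective~\ref{obj:range} and has $s=0$.
\end{lemma}

\begin{remark}
If $\kappa<\delta$, then \eqref{eq:s2} gives $s>0$ for every $T_d>\tau$. The critical delay for exact sharing therefore lies between $\tau(1-(2\delta+\kappa)/\Delta)$ and $\tau$.
\end{remark}

\begin{proof}
We use a standard delay predictor. Extend all signals by zero to negative times, and put $\eta=\Delta-2\delta-\kappa-T_d/c>0$. Every terminal applies $u_i=m_i\bar x$, where
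\[
\bar x=-\sat(p/\eta),\quad p(t)=\bar V(t-T_d)+\frac1c\int_{t-T_d}^t\bar x\,dt'.
\]
Then $S(u)=0$. By \eqref{eq:err}, the function $\hat e(t)=p(t)-\bar V^*(t-T_d)$ satisfies $c\dot{\hat e}(t)=\bar x(t)-\bar x^*(t-T_d)$. If $\hat e\ge\delta+\eta$, then $\bar x=-1$ and $\dot{\hat e}\le0$. Together with the symmetric statement, this gives $|\hat e|\le\delta+\eta$. Moreover $|\bar e-\hat e|=c^{-1}|\int_{t-T_d}^t\bar x^*\,dt'|\le T_d/c$. Hence $|V_i|\le\delta+\kappa+|\bar e|\le\Delta$.
\end{proof}

\section{Centralized control}
\label{sec:central}
The loads in Theorem~\ref{th:lower} are tailored to a deterministic controller, and they cancel any signal that it injects. We now show that the order $1/N^2$ of the regret does not depend on this device. In this section a controller may be randomized, and it may observe all voltages, currents and loads up to the present time.

\begin{theorem}
\label{th:central}
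Suppose that $C_i=cm_i$ for all $i$, and let $N\ge1$ be an integer with $\Delta\le(N+2)\delta$. Consider any causal controller within the ratings that satisfies Objective~\ref{obj:range} almost surely. There are an admissible load and a schedule, both independent of the controller's random choices, such that
\[
\limsup_{T\to\infty}\frac1T\int_0^T\big(\mathbb EJ(u)-J(u^*)\big)dt\ge\frac{M}{16(N+3)^2}.
\]
\end{theorem}

\begin{remark}
There is no condition on the lines. On a resistive grid with these capacitances and $\Delta>2\delta$, Theorems~\ref{th:upper} and~\ref{th:central} both apply with $N=\lceil\Delta/\delta\rceil-2$. The regret of the staircase is then at most $8(1+3/N)^2$ times that of any such controller.
\end{remark}

\begin{proof}
We average over a random load. Put
\[
K=2(N+2),\quad b=\frac1{K+2},\quad p=\frac{K+1}{2K},\quad\sigma=\frac{2c\delta}b.
\]
Divide $[b-1,1-b]$ into $K$ steps of length $\rho=2(1-b)/K=4pb$. Let $\xi_0,\xi_1,\dots$ be the stationary random walk on the resulting $K+1$ points. It moves by $\pm\rho$ with equal probability from an interior point, and inwards from an endpoint. It is at an endpoint with probability $1/K$, so two successive moves have opposite directions with probability $p$.

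Let $\xi(t)=\xi_q$ on $[q\sigma,(q+1)\sigma)$ and $\Iinj_i=m_i\xi$. Give all terminals the same scheduled voltage $\bar V^*$, interpolating linearly between $\bar V^*(0)=0$ and
\[
\bar V^*(q\sigma)=-\delta\sgn(\xi_q-\xi_{q-1}),\quad q\ge1.
\]
The scheduled line currents are zero, and $x_i^*=c\dot{\bar V}^*-\xi$. Since $|c\dot{\bar V}^*|\le b$ and $|\xi|\le1-b$, this is a schedule. For $t\ge\sigma$, $(c\dot{\bar V}^*)^2$ has expectation $pb^2$.

By \eqref{eq:mean} and \eqref{eq:cost}, $J(u)\ge\frac M2(c\dot{\bar V}-\xi)^2$. Hence
\[
\frac{J(u)-J(u^*)}M\ge-c\,\xi\,(\dot{\bar V}-\dot{\bar V}^*)-\frac12(c\dot{\bar V}^*)^2.
\]
Summation by parts shows that the integral of the first term on the right over $[0,Q\sigma]$ equals
\[
c\sum_{q=1}^{Q-1}\big(\bar V(q\sigma)-\bar V^*(q\sigma)\big)(\xi_q-\xi_{q-1}),
\]
up to a term bounded independently of $Q$.

In each summand the schedule contributes exactly $\delta\rho$. The voltage $\bar V(q\sigma)$ has modulus at most $\Delta$, and it depends only on $\xi_0,\dots,\xi_{q-1}$ and the controller's random choices. Given these, $\xi_q-\xi_{q-1}$ has mean zero unless $\xi_{q-1}$ is an endpoint. Thus
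\[
\mathbb E\big[\bar V(q\sigma)(\xi_q-\xi_{q-1})\big]\ge-\Delta\rho/K\ge-\delta\rho/2.
\]
As $Q\to\infty$, the expected regret per unit time is therefore asymptotically at least
\[
M\Big(\frac{c\delta\rho}{2\sigma}-\frac{pb^2}2\Big)=\frac{Mpb^2}2>\frac{Mb^2}4=\frac M{16(N+3)^2}.
\]
The time-averaged regret never exceeds $M/2$. By the reverse Fatou lemma, some realization of the load has the stated property.
\end{proof}

\section{Example}
\label{sec:ex}
We evaluate the formulas on the grid of \cite{AL}. It has four terminals and lines of $3.7\,\Omega$ between all pairs except $\{1,4\}$, and $\Delta=5$~kV. We choose capacitances of $100\,\mu$F, regulation ratings of $25$~A and $\delta=1125$~V.

The unweighted Laplacian $\mathcal L$ has the eigenvalues $0,2,4,4$. The absolute row sums of $\exp(-t\mathcal L)-\frac141_41_4^T$ are $\exp(-2t)+\frac12\exp(-4t)$ at terminals 1 and 4, and $\frac32\exp(-4t)$ at the others. The larger of their integrals is $5/8$, so $\kappa=2\cdot25\cdot3.7\cdot\frac58\approx116$~V. Condition \eqref{eq:stiff} then holds with $N=3$.

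By Corollary~\ref{cor:exact}, an optimal decentralized controller has steps at $0$ and about $\pm2.51$~kV. Its regret and its sharing cost are both $1/9$ of the cost of full output. The regret guarantee of Remark~\ref{rem:linear} for linear droop is about $1/6$.

Here $\tau=20$~ms. Exact sharing is possible with delays below $10.5$~ms and impossible with delays above $20$~ms. With a delay of $400$~ms, every deterministic controller satisfying Objective~\ref{obj:range} has at least $81\%$ of the sharing cost of the staircase.

\section{Discussion and conclusions}
\label{sec:disc}
We have treated the voltage range of an MTDC grid as a hard constraint and current sharing as a cost, for arbitrary admissible time-varying loads. Under condition \eqref{eq:stiff}, a memoryless staircase droop curve minimizes the worst-case sharing cost over all deterministic decentralized controllers. For evenly divisible ratings it also minimizes the regret. Its regret guarantee holds on every resistive grid. Communication permits exact sharing only if its delay is at most about the time in which the converters can charge the grid to a voltage limit.

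The results concern a linear model with ideal current sources, and quadratic costs whose weights match the ratings. They are worst-case results, so they do not conflict with the success of signal injection under constant loads \cite{PMB,ASPS}. We have not found the exact regret for randomized or centralized controllers, or the exact optimum on grids that violate \eqref{eq:stiff}. These questions remain open, as does the case of constant-power loads.

\end{document}
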